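# NONZERO-SUM STOCHASTIC SHORTEST PATH GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted finite-state games in which each of $N$ players minimizes his own expected total cost until a terminal state is reached. Moves are simultaneous, costs may have either sign, and no single player need be able to end the game. Such games often have equilibria that never terminate, and we ask whether they have one that does. Under the $N$-player form of the stochastic shortest path assumptions, we show that (i) with two players and finite control sets there is a terminating stationary equilibrium, (ii) with three players there may be none, even approximately, and (iii) with any number of players and compact control sets there is a finite-memory subgame-perfect $\epsilon$-equilibrium whose expected remaining duration is bounded over all histories. If every move can fail, or if the game is finite with perfect information, there is an exact subgame-perfect equilibrium with this termination property. Result (i) is part of a necessary and sufficient condition that also covers the zero-sum shortest path games of Patek and Bertsekas and of Yu with finitely many actions.

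**Key words.** stochastic games, stochastic shortest paths, nonzero-sum games, subgame-perfect equilibrium, total cost, dynamic programming

**AMS subject classifications.** 91A15, 91A06, 90C40

## 1. Introduction

This paper gives an existence theory for stochastic shortest path games in which the players have separate cost functions. Some players, the *pursuers*, pay an infinite cost if the game lasts forever. The others, if there are any, are *evaders* and gain an infinite amount. The pursuers can end the game by acting together, but they disagree about how to do it. The question is whether their common interest in finishing survives their disagreement.

The zero-sum theory began with Shapley [13], whose games stop with positive probability at every stage. For one player, Bertsekas and Tsitsiklis [2] replaced forced termination by an incentive: some policy terminates, and every policy that does not has infinite cost. Patek and Bertsekas [11] extended this to zero-sum games in which the minimizer can force termination, and Yu [16] gave conditions that treat the two opponents symmetrically. In each of these models, a player who would suffer from endless play can prevent it on his own.

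For nonzero-sum games, Fink [6] and Takahashi [14] proved that stationary equilibria exist under discounting. Their argument also applies when all policies terminate, an assumption still made in algorithmic work on equilibria [5, 9]. Without it, Boros, Elbassioni, Gurvich, and Vyalyi [4] obtained pure stationary equilibria, from a given initial state, for deterministic two-player games with perfect information and positive costs. There is also a large literature on bounded undiscounted payoffs, such as long-run averages [15, 17] and upper semicontinuous payoffs [12]. These criteria give no control over an unbounded total cost.

The difficulty appears as soon as termination takes two players. Suppose that waiting is costly and the game stops only when both players press a button. Then never pressing is an equilibrium, as it is in every discounted and finite-horizon version of the game. Thus equilibrium costs have no a priori bound, and a limit of discounted equilibria may be worthless.

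We prove three results.

1. *Two players* (Proposition 4.3). With finite control sets, the coupled Bellman equations have a real solution, which yields a terminating stationary equilibrium. For positive costs, it is enough that the terminal state be reachable. We derive this from an exact existence criterion that includes the finite-action existence theorems of [2, 11, 13, 16].
2. *Any number of players* (Proposition 4.8). With compact control sets, there is a finite-memory subgame-perfect $\epsilon$-equilibrium that terminates in uniformly bounded expected time after every history. In particular, it never threatens endless play. For two broad classes of games we obtain an exact equilibrium.
3. *Three players* (Proposition 5.1). There is a game with six nonterminal states and positive costs in which no terminating stationary profile is even a $1$-equilibrium.

The main new idea lies behind the second result. If value iteration diverges at some states, it produces arbitrarily expensive finite-horizon equilibria there. These are credible threats, and they are available at the very states where the pursuers must be made to cooperate. A minimality argument shows that the threats can in turn be rebuilt from the cooperative play which they sustain.

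Several tools are borrowed. Deducing termination from a Bellman inequality comes from [2, 11]. Self-supporting sets of continuation costs are due to Abreu, Pearce, and Stacchetti [1]; see also Mertens and Parthasarathy [10]. Combining threats with small random perturbations is standard in undiscounted games [15]. For average payoffs, a three-player game without stationary $\epsilon$-equilibria was found by Flesch, Thuijsman, and Vrieze [7].

Two questions remain open here. We do not know whether $\epsilon=0$ is always possible in Proposition 4.8. That proposition also does not cover pursuers who need *unobserved* randomization to force termination against the evaders.

Section 2 states the model, and Section 3 compares it with earlier ones. Section 4 contains the existence results, and Section 5 the three-player example. The Appendix proves two auxiliary lemmas.

## 2. Mathematical Formulation

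The nonterminal states form the set $S=\{1,\dots,n\}$. The terminal state $0$ is absorbing and cost-free. At state $i\in S$, the players $k=1,\dots,N$ simultaneously choose controls $u^k\in U^k(i)$. Given $u=(u^1,\dots,u^N)$, player $k$ pays $c_i^k(u)$, and the system moves to $j\in S\cup\{0\}$ with probability $p_{ij}(u)$. All players then observe $u$ and $j$. Unless stated otherwise, vectors indexed by $S$ take the value zero at state $0$.

A *policy* is a Borel map from histories to probability distributions over the player's current controls. It is *stationary* if it depends only on the current state, and *pure* if it does not randomize. The players randomize independently. The cost of a profile $\pi=(\pi^1,\dots,\pi^N)$ to player $k$ is

$$x_i^k(\pi)=\liminf_{t\to\infty}E_i^\pi\Big[\sum_{s=0}^{t}c^k_{i_s}(u_s)\Big].$$

The profile is an *$\epsilon$-equilibrium* if

$$x_i^k(\pi)\le x_i^k(\tilde\pi^k,\pi^{-k})+\epsilon\qquad\text{for all } i,\ k,\text{ and all policies }\tilde\pi^k .$$

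An *equilibrium* is a $0$-equilibrium. The profile is a *subgame-perfect* $\epsilon$-equilibrium if the same inequalities hold for the remaining costs after every history. A stationary $\epsilon$-equilibrium is automatically subgame-perfect. A profile has *finite memory* if it uses the past only through the state of a finite automaton.

The *duration* of a play is the number of stages before state $0$ is reached. A stationary profile is *terminating* if it reaches $0$ with probability one from every state, and *prolonging* otherwise. A general profile is *uniformly terminating* if its expected remaining duration is bounded over all histories, including those that follow deviations.

We use the following assumptions.

**Assumption R (Regularity).** *The sets $U^k(i)$ are nonempty compact metric spaces, and the functions $p_{ij}$ and $c_i^k$ are continuous.*

**Assumption SSP.** *The players are divided into a nonempty set of pursuers and a possibly empty set of evaders, so that the following hold.*

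1. *The pursuers have a pure stationary joint policy $\bar\mu$ that is terminating against every pure stationary joint policy of the evaders.*
2. *Under any prolonging pure stationary profile, each pursuer's expected $t$-stage cost tends to $+\infty$ from some initial state, and each evader's tends to $-\infty$ from some initial state.*

Assumption R is in force throughout. When there are no evaders, part 1 of Assumption SSP says only that state $0$ is reachable from every state.

Put $\sigma_k=1$ for a pursuer and $\sigma_k=-1$ for an evader. A change of potential gives every player's costs a fixed sign.

**LEMMA 2.1.** *Under Assumption SSP, the following are true.*

1. *There are $\delta>0$ and $h^1,\dots,h^N\in R^n$ such that the costs*
$$\hat c_i^k(u)=\frac1\delta\Big(c_i^k(u)+\sum_jp_{ij}(u)h_j^k-h_i^k\Big)$$
*satisfy $\sigma_k\hat c_i^k(u)\ge1$ for all $i,k,u$. The (subgame-perfect) $\epsilon$-equilibria for $\hat c$ are the (subgame-perfect) $\delta\epsilon$-equilibria for $c$.*
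2. *There is $\theta\in R^n$, $\theta\ge0$, such that $\theta_i\ge1+\sum_jp_{ij}(u)\theta_j$ whenever the pursuers' part of $u$ is $\bar\mu(i)$.*

*Proof.* Apply Lemma A.1 to a single controller who chooses all of $u$ and pays $\sigma_kc^k$. Multiply the resulting vector by $\sigma_k$ to get $h^k$, and take the smallest of the $N$ constants $\delta$.

The added terms telescope along a play. If the expected duration is finite, the new total cost is $(x_i^k(\pi)-h_i^k)/\delta$. Otherwise the old and new total costs both equal $\sigma_k\infty$. This proves part 1.

For part 2, fix $\bar\mu$ and apply Lemma A.1 to a controller who chooses the evaders' controls and pays $-1$ per stage. All his pure stationary policies terminate. The vector $\theta=-h$ satisfies the stated inequality, and iterating it gives $\theta\ge0$. **Q.E.D.**

## 3. Connection to Zero-Sum and Stopping Games

For $N=1$, Assumption SSP is the assumption of [2]. For one pursuer, one evader, and $c^2=-c^1$, it follows from the assumption of the same name in [11], although [11] allows semicontinuous costs. It holds trivially when every profile terminates.

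For two players with finite control sets, we can work under a weaker hypothesis. Write $\mu$ and $\nu$ for *randomized* stationary policies of players 1 and 2, and $\hat\mu,\hat\nu$ for the policies that randomize uniformly at every state. Let $P(\mu,\nu)$ be the transition matrix restricted to $S$, and let $c^k(\mu,\nu)$ be the vector of expected stage costs.

A *class* of $(\mu,\nu)$ is a recurrent class contained in $S$. Its *mean costs* $g^1,g^2$ are the averages of $c^1(\mu,\nu),c^2(\mu,\nu)$ under its invariant distribution. A pair is terminating exactly when it has no class, and this depends only on the supports of $\mu$ and $\nu$. Averaging under the invariant distribution shows that

$$x\ge c^k(\mu,\nu)+P(\mu,\nu)x\ \text{ on a class}\quad\Longrightarrow\quad g^k\le0, \tag{3.1}$$

and likewise with both inequalities reversed.

**Assumption C (Classes).** *There are two players, and the control sets are finite. In every class of every stationary pair, both mean costs are nonzero and at least one is positive.*

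A player may now suffer from some ways of prolonging the game and profit from others. Call a pair of policies, stationary or not, *admissible* if its expected duration is finite from every state and neither player can obtain cost $-\infty$ from any state by a stationary deviation. Every $\epsilon$-equilibrium with finite expected duration is admissible.

A finite two-player game satisfying Assumption SSP satisfies Assumption C. Indeed, a change of potential leaves mean costs unchanged, so Lemma 2.1 gives $\sigma_kg^k>0$. The same lemma shows that $\bar\mu$, together with any stationary policy of the evader if there is one, is admissible.

Now consider Yu's zero-sum conditions [16, Assumption 2.3], which contain those of [11], for randomized stationary policies. They require that each player have a policy protecting him from infinite loss, and that every prolonging pair have cost $+\infty$ or $-\infty$ from some state. The two protecting policies then form a terminating, admissible pair. Given a class of any pair, switch to the protecting policies outside that class. It becomes the only class of the new pair, so its mean cost cannot be zero. Hence Assumption C holds here too.

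## 4. Main Results

Section 4.1 treats two players. Section 4.2 introduces a restricted form of value iteration, which Section 4.3 uses to treat any number of players.

### 4.1. The Case of Two Players

Assumption C holds throughout this subsection.

**LEMMA 4.1.** *If some pair is admissible, then $(\hat\mu,\hat\nu)$ is admissible.*

*Proof.* State $0$ is reachable from every state, so $(\hat\mu,\hat\nu)$ is terminating. Suppose that $\mu$ gives player 1 cost $-\infty$ against $\hat\nu$. Then $(\mu,\hat\nu)$ has a class $D$ with $g^1<0$.

Under $\mu$, player 2 cannot leave $D$. By Lemma A.2, every class inside $D$ of every pair $(\mu,\nu)$ has $g^1<0$. In a finite Markov decision problem, the largest long-run average is attained by a stationary policy. So, starting in $D$, the policy $\mu$ gives player 1 cost $-\infty$ against every policy of player 2, and no pair is admissible. The argument for player 2 is the same. **Q.E.D.**

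Suppose from now on that $(\hat\mu,\hat\nu)$ is admissible. Define

$$\mathcal M=\operatorname{conv}\{\mu\text{ pure}\mid(\mu,\hat\nu)\text{ terminates}\},\qquad
\mathcal N=\operatorname{conv}\{\nu\text{ pure}\mid(\hat\mu,\nu)\text{ terminates}\}.$$

These sets are compact and convex. They are nonempty, since following shortest paths to $0$ gives a terminating pure pair. Enlarging supports preserves termination, so $(\hat\mu,\nu)$ terminates for all $\nu\in\mathcal N$, and similarly for $\mathcal M$.

For $B>0$ and $\nu\in\mathcal N$, consider player 1's Bellman equation truncated from below:

$$x_i=\max\Big\{-B,\ \min_{a\in U^1(i)}\Big[c_i^1(a,\nu(i))+\sum_jp_{ij}(a,\nu(i))x_j\Big]\Big\},\qquad i\in S. \tag{4.1}$$

**LEMMA 4.2.** *Equation (4.1) has a unique solution, which is continuous in $\nu\in\mathcal N$. The set $G^1(\nu)$ of stationary policies using only controls that attain the inner minimum is contained in $\mathcal M$. The symmetric statements hold for player 2.*

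*Proof.* Let $\tau(\nu)$ be the vector of expected durations under $(\hat\mu,\nu)$. It is continuous on $\mathcal N$, hence bounded. The right side of (4.1) maps the box $\{x\mid -B\le x_i\le\|c^1\|_\infty\tau_i(\nu)\}$ into itself. Brouwer's theorem gives a solution in this box.

Suppose that $x,x'$ are solutions with $d=\max_i(x_i'-x_i)>0$. Let $D$ be the set where this maximum is attained, and let $\mu$ attain the inner minimum for $x$. On $D$ we have $x_i'>-B$, so

$$x_i+d=x_i'\le[c^1(\mu,\nu)+P(\mu,\nu)x']_i\le[c^1(\mu,\nu)+P(\mu,\nu)x]_i+d\le x_i+d .$$

Equality holds throughout. Thus $D$ is closed under $(\mu,\nu)$, and $x=c^1(\mu,\nu)+P(\mu,\nu)x$ on $D$. This gives a class with $g^1=0$, a contradiction. Continuity follows from uniqueness and boundedness.

Finally, let $\mu\in G^1(\nu)$ be pure. By (3.1) and Assumption C, every class of $(\mu,\nu)$ has $g^1<0$. A class of $(\mu,\hat\nu)$ would contain one of these and would have $g^1<0$ by Lemma A.2, contrary to admissibility. So $(\mu,\hat\nu)$ terminates. Since $G^1(\nu)$ is the convex hull of its pure members, $G^1(\nu)\subset\mathcal M$. **Q.E.D.**

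**PROPOSITION 4.3.** *Under Assumption C, the following are equivalent.*

1. *There is a terminating stationary equilibrium.*
2. *There is an admissible pair of policies.*
3. *The uniform pair $(\hat\mu,\hat\nu)$ is admissible.*

*In particular, every two-player game with finite control sets that satisfies Assumption SSP has a terminating stationary equilibrium.*

*Proof.* Statement 1 implies 2, and 2 implies 3 by Lemma 4.1. Assume 3. By Lemma 4.2, the correspondence $(\mu,\nu)\mapsto G^1(\nu)\times G^2(\mu)$ maps $\mathcal M\times\mathcal N$ into itself, with closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $(\mu_B,\nu_B)$. Let $x_B^1,x_B^2$ solve the associated truncated equations.

We claim that, for large integers $B$, no coordinate of $x_B^1$ or $x_B^2$ equals $-B$. Suppose instead, by symmetry, that some coordinate of $x_B^1$ equals $-B$ for infinitely many $B$. Put $y_{B,j}=x^1_{B,j}+B\ge0$ for $j\in S\cup\{0\}$. Along a subsequence of these $B$, the supports of $\mu_B$ and $\nu_B$ are constant, $\nu_B\to\nu$, and $y_{B,j}\to y_j\in[0,\infty]$. Then $y_0=\infty$, and the set $D=\{i\mid y_i<\infty\}$ is nonempty.

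For $i\in D$ and $a$ in the support of $\mu_B(i)$, equation (4.1) gives

$$y_{B,i}\ge c_i^1(a,\nu_B(i))+\sum_{j\in S\cup\{0\}}p_{ij}(a,\nu_B(i))\,y_{B,j}.$$

All terms of the sum are nonnegative. In the limit we therefore get $p_{ij}(a,\nu(i))=0$ for $j\notin D$, and

$$y_i\ge c_i^1(a,\nu(i))+\sum_{j\in D}p_{ij}(a,\nu(i))\,y_j .$$

Now fix one $B$ in the subsequence, and consider the pair $(\mu_B,\nu)$, in which only player 2 has passed to the limit. The set $D$ is closed under this pair, so it contains a class. By (3.1), that class has $g^1\le0$. The support of $\nu$ lies in that of $\nu_B$, so we also have

$$x_B^2\ge c^2(\mu_B,\nu)+P(\mu_B,\nu)x_B^2 .$$

Hence the same class has $g^2\le0$. This contradicts Assumption C and proves the claim.

For large $B$, then, $x_B^1$ and $x_B^2$ solve the untruncated Bellman equations, and

$$x_B^k=c^k(\mu_B,\nu_B)+P(\mu_B,\nu_B)x_B^k,\qquad k=1,2.$$

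A class of $(\mu_B,\nu_B)$ would have zero mean costs. So the pair terminates, and its cost vectors are $x_B^1,x_B^2$.

It remains to check deviations. For every $\mu$ we have $x_B^1\le c^1(\mu,\nu_B)+P(\mu,\nu_B)x_B^1$, so every class of $(\mu,\nu_B)$ has $g^1>0$. Lemma A.1 therefore applies to player 1's problem against $\nu_B$. It shows that any policy with infinite expected duration has cost $+\infty$. For any other policy, summing the Bellman inequalities shows that the cost is at least $x_B^1$. The same holds for player 2. The final assertion follows from Section 3. **Q.E.D.**

### 4.2. Value Iteration with Restricted Controls

We now allow any $N$ and compact control sets, and we impose Assumption SSP. By Lemma 2.1, we may assume that

$$1\le\sigma_kc_i^k(u)\le C\qquad\text{for all } i,k,u .$$

To record duration, add a cost $c_i^0\equiv1$ that belongs to no player. Let $X$ be the set of arrays $x=(x_i^k)$, with $i\in S$ and $0\le k\le N$, such that

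$$0\le x_i^0\le\sigma_kx_i^k\le Cx_i^0,\qquad k=1,\dots,N .$$

Write $d_i(x)=x_i^0$ and $|x|=\max_id_i(x)$. The sets $\{x\in X\mid|x|\le B\}$ are compact. The one-stage game at $i$ with continuation $x$ has costs

$$Q_i^k(u,x)=c_i^k(u)+\sum_jp_{ij}(u)x_j^k ,$$

extended to randomized controls by integration.

Let $J\subset S$ be a set of states, to be thought of as those where threats are available. Call $u$ *safe* at $i$ if $p_{ij}(u)=0$ for all $j\in J$. A *box* at $i$ is a product $Y=\prod_kY^k$ of nonempty closed sets $Y^k\subset U^k(i)$, with $Y^k=U^k(i)$ for every evader. A box is safe if all its elements are. For each $i$ and $J$, fix a box $Y(i,J)$ as follows.

(a) If $i\notin J$, take $Y^k=U^k(i)$ for all $k$.

(b) If $i\in J$ and a safe box exists, take a maximal one. To obtain it, start from any safe box and, for each pursuer $k$ in turn, replace $Y^k$ by the closed set of all controls that are safe against the current $Y^{-k}$.

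(c) If $i\in J$ and no safe box exists, take $Y^k=\{\bar\mu^k(i)\}$ for every pursuer.

In every case,

$$b\in U^k(i)\setminus Y^k\quad\Longrightarrow\quad(b,u^{-k})\text{ is unsafe for some }u^{-k}\in Y^{-k}. \tag{4.2}$$

Fix also a probability measure $\lambda^k$ whose support is $Y^k$, suppressing its dependence on $i$ and $J$. Given $\epsilon\in(0,1]$, put

$$r(B)=\frac{\epsilon}{4(1+C(B+1))^2},\qquad\eta(B)=\frac{r(B)}{4NC(B+1)} .$$

We define a correspondence $\Gamma_J$ on $X$. Given $x$, choose at each state $i$ a mixed Nash equilibrium $\zeta_i$ of the game with costs $Q_i^k(\cdot,x)$ on the box $Y(i,J)$. One exists by Glicksberg's theorem for continuous games on compact sets [8]. Set

$$\xi_i^k=(1-\eta(|x|))\,\zeta_i^k+\eta(|x|)\,\lambda^k\quad(1\le k\le N),\qquad y_i^k=Q_i^k(\xi_i,x)\quad(0\le k\le N). \tag{4.3}$$

Let $\Gamma_J(x)$ be the set of all arrays $y$ obtained in this way. It is a nonempty subset of $X$, and its elements satisfy $|y|\le|x|+1$. The graph of $\Gamma_J$ is closed, because the sets of mixed controls are weakly compact and limits of Nash equilibria are Nash equilibria.

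We call the game *exact* if either of the following holds.

(E1) Every move can fail: $p_{ii}(u)>0$ for all $i$ and $u$.

(E2) The control sets are finite, and at each state at most one player has more than one control.

For an exact game we also allow $\epsilon=0$, so that $r=\eta=0$. Under (E2) we choose $\zeta_i$ pure, which preserves the properties of $\Gamma_J$ just listed.

The next lemma says that finite threats at the states of $J$ keep the players in the boxes.

**LEMMA 4.4.** *There is a continuous increasing function $L$ on $[0,\infty)$ with the following property. Let $y\in\Gamma_J(x)$ be given by (4.3), and let $b\in U^k(i)$. Put $w_j=L(|x|)$ if $b\notin Y^k$ and $j\in J$, and put $w_j=x_j^k$ otherwise. Then*

$$c_i^k(b,\xi_i^{-k})+\sum_jp_{ij}(b,\xi_i^{-k})\,w_j\ \ge\ y_i^k-r(|x|). \tag{4.4}$$

*Proof.* For each integer $B$, we show that every sufficiently large number $L\ge CB$ works for all $|x|\le B$. A continuous increasing majorant of these thresholds then proves the lemma.

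Let $\epsilon>0$. The values of $Q_i^k(\cdot,x)$ lie in an interval of length $C(|x|+1)$. Passing from $\zeta_i$ to $\xi_i$ changes the joint law of the controls by at most $N\eta(|x|)$ in total variation. Therefore

$$Q_i^k(b,\xi_i^{-k},x)\ge y_i^k-r(|x|)/2,\qquad b\in Y^k. \tag{4.5}$$

Suppose now that $b\notin Y^k$, so that $k$ is a pursuer and $i\in J$. Choose $\gamma>0$ such that moving one control by less than $\gamma$ changes $Q_i^k(\cdot,x)$ by at most $r(B)/2$ whenever $|x|\le B$. If $b$ is at distance less than $\gamma$ from $Y^k$, then (4.4) follows from (4.5), since $L\ge x_j^k$.

The remaining controls $b$ form a compact set. On it, the continuous function $\sum_{j\in J}p_{ij}(b,\lambda^{-k})$ is positive, by (4.2) and the choice of $\lambda$. So it is at least some $q>0$. The left side of (4.4) is then at least $\eta(B)^NqL$. For large $L$, this exceeds $C(B+1)\ge y_i^k$.

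Let $\epsilon=0$. Then (4.5) is the Nash condition. A control $b\notin Y^k$ leads into $J$ with probability at least a fixed $q>0$. Under (E1) this holds because $i\in J$, and under (E2) it follows from (4.2). So $L\ge C(B+1)/q$ suffices. **Q.E.D.**

The boxes prevent divergence from originating in $J$.

**LEMMA 4.5.** *Let $x^{(t+1)}\in\Gamma_J(x^{(t)})$ for all $t\ge0$. If $d_i(x^{(t)})$ is bounded in $t$ for every $i\notin J$, then $|x^{(t)}|$ is bounded.*

*Proof.* Let $K\ge|x^{(0)}|$ bound the durations outside $J$. We show by induction that $d_i(x^{(t)})\le K+1+\theta_i$, with $\theta$ from Lemma 2.1. In case (a) this holds by hypothesis. In case (b) the next state lies outside $J$, so $d_i(x^{(t+1)})\le K+1$. In case (c) the pursuers use $\bar\mu$, so

$$d_i(x^{(t+1)})\le1+\sum_{j\in S}p_{ij}(\xi_i)(K+1+\theta_j)\le K+1+\theta_i .$$

**Q.E.D.**

### 4.3. Main Result for Any Number of Players

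Say that $y\in X$ is *supported by* a set $E\subset X$ if there are $J\subset S$, $x\in E$, and threats $z^{(j)}\in E$ for $j\in J$, such that

$$y\in\Gamma_J(x),\qquad d_j(z^{(j)})\ge L(|x|)\quad\text{for all }j\in J. \tag{4.6}$$

The following lemma is the heart of the argument.

**LEMMA 4.6.** *There is a nonempty compact set $E\subset X$ that supports each of its elements.*

*Proof.* For $F\subset X$, let $I(F)$ be the set of states $i$ for which $d_i$ is unbounded on $F$. Call a nonempty set $F$ *viable* if

$$\Gamma_J(x)\cap F\ne\emptyset\qquad\text{for all }x\in F\text{ and }J\subset I(F).$$

The set $X$ is viable. Fix a viable $F$ for which $I=I(F)$ has as few elements as possible.

For $x\in F$, put $D_0(x)=\{x\}$. Let $D_{m+1}(x)$ consist of $D_m(x)$ together with all elements of $F$ supported by $D_m(x)$. Every $y\in D_m(x)$ satisfies $|y|\le|x|+m$.

*Claim.* Given $B$ and $H$, there is an $m$ such that, for every $x\in F$ with $|x|\le B$ and every $i\in I$, some $z\in D_m(x)$ has $d_i(z)\ge H$.

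Suppose not. Since $I$ is finite and the sets $D_m$ increase, there are a fixed $i\in I$ and arrays $x^{(m)}\in F$, with $|x^{(m)}|\le B$, such that $d_i<H$ on $D_m(x^{(m)})$ for every $m$. Fix a nonprincipal ultrafilter on the positive integers. Every bounded sequence in $X$ has a limit along it. Let $F'$ be the set of all such limits of sequences

$$y^{(m)}\in D_\ell(x^{(m)}),$$

where $\ell$ is arbitrary but does not depend on $m$. The set $F'$ is nonempty. On $F'$ we have $d_i\le H$, and the bounds that hold on $F$ at states outside $I$ persist. Thus $I(F')\subset I\setminus\{i\}$.

We show that $F'$ is viable. Let $y=\lim y^{(m)}\in F'$ and $J\subset I(F')$. For each $j\in J$, choose $z^{(j)}=\lim z^{(j,m)}\in F'$ with $d_j(z^{(j)})>L(|y|)$. One value of $\ell$ serves for all these sequences. Since $J\subset I$ and $F$ is viable, we can choose

$$w^{(m)}\in\Gamma_J(y^{(m)})\cap F .$$

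By continuity of $L$, the inequalities $d_j(z^{(j,m)})\ge L(|y^{(m)}|)$, $j\in J$, hold for a set of indices $m$ in the ultrafilter. For these indices, $w^{(m)}\in D_{\ell+1}(x^{(m)})$. So the limit of $w^{(m)}$ lies in $F'$. It also lies in $\Gamma_J(y)$, since the graph is closed. Hence $F'$ is viable, contrary to the minimality of $I$. This proves the claim.

Now choose a sequence $y^{(t)}\in F$ with $y^{(t+1)}\in\Gamma_I(y^{(t)})$. By Lemma 4.5, there is a $B$ with $|y^{(t)}|\le B$ for all $t$. Take $m$ from the claim with $H=L(B)$, and put

$$E_t=\bigcup_{s\ge t}D_m(y^{(s)}).$$

These sets are nonempty and decreasing, and all their elements satisfy $|y|\le B+m$.

Every element of $E_{t+1}$ is supported by $E_t$. Indeed, $y^{(s+1)}$ is supported by $D_m(y^{(s)})$, using $J=I$ and the threats given by the claim. Every other element of $D_m(y^{(s+1)})$ is supported by $D_m(y^{(s+1)})$ by construction.

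Let $E$ be the intersection of the closures of the sets $E_t$. It is nonempty and compact. Given $y\in E$, choose points of $E_{t+1}$ converging to $y$ as $t\to\infty$, together with data in $E_t$ satisfying (4.6). Along a subsequence, $J$ is constant and the data converge to elements of $E$. Conditions (4.6) pass to the limit, so $E$ supports $y$. **Q.E.D.**

**LEMMA 4.7.** *The normalized game has a uniformly terminating subgame-perfect $2\epsilon$-equilibrium. If $\epsilon>0$, it can be chosen with finite memory.*

*Proof.* Let $E$ be as in Lemma 4.6, and let $B=\max_{y\in E}|y|$. For each $y\in E$, fix $J,x,z^{(j)}$ as in (4.6) and $\xi$ as in (4.3). Put $\gamma=\epsilon/(4(1+CB)^2)$. If $\epsilon>0$, choose a finite $\gamma$-net of $E$ in the sup-norm, and a rule that rounds each element of $E$ to a net point within distance $\gamma$. If $\epsilon=0$, no rounding is done.

The players keep a common memory $y\in E$, starting from a net point if $\epsilon>0$. At state $i$ they play $\xi_i$. If the realized controls lie outside $Y(i,J)$ and the next state $j$ is in $J$, the new memory is $z^{(j)}$, rounded. Otherwise it is $x$, rounded. At most countably many memories occur, so the policies are measurable.

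Fix any history, with current state $i$ and memory $y$. Let $j$ and $y'$ denote the next state and memory. If nobody deviates, then

$$\big|\,y_i^k-E[c_i^k+y_j'^{\,k}]\,\big|\le\gamma,\qquad 0\le k\le N .$$

Summing this over time for $k=0$, and using $\gamma\le1/2$, shows that the expected remaining duration is at most $2B$. It follows that player $k$'s remaining cost is within $2B\gamma\le\epsilon$ of $y_i^k$.

It remains to show that no deviation gives player $k$ a cost below $y_i^k-\epsilon$. Put $v=\sigma_ky_i^k\ge0$. For an arbitrary control of player $k$, put

$$g=E[\sigma_kc_i^k]\ge1,\qquad v'=\sigma_ky_j'^{\,k}\ge0,\qquad\bar v=E[v'].$$

We have $v\le C(|x|+1)$ and $v\le CB$. Also, a threat $z^{(j)}$ assigns every pursuer a cost of at least $L(|x|)$ at state $j$. Lemma 4.4 therefore gives

$$\sigma_k(v-g-\bar v)\le r(|x|)+\gamma\le\frac{\epsilon}{2(1+v)^2}. \tag{4.7}$$

To prevent these errors from accumulating, let $\psi(v)=v/(1+v)$ and $f(v)=v-\sigma_k\epsilon\psi(v)$. Note that

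$$\psi(v)-\psi(\bar v)\ge\frac{v-\bar v}{(1+v)^2}\qquad\text{if }\bar v\le v. \tag{4.8}$$

Suppose that $k$ is a pursuer. Then $f$ is convex with slope in $[0,1]$. If $\bar v\ge v-1$, then $f(v)-f(\bar v)\le1\le g$. If $\bar v<v-1$, then (4.7) and (4.8) again give $f(v)-f(\bar v)\le g$. By Jensen's inequality,

$$f(v)\le g+E[f(v')].$$

Now $f(0)=0$ and $v'$ is bounded. Summing over time shows that a deviation with finite expected duration costs at least $f(v)\ge v-\epsilon$. A deviation with infinite expected duration costs $+\infty$.

Suppose that $k$ is an evader. Then $f$ is concave and nonnegative, and (4.7) implies $\bar v\le v-1/2$. By Jensen's inequality, (4.7), and (4.8),

$$g+E[f(v')]\le g+f(\bar v)\le f(v).$$

Summing over time bounds his total gain by $f(v)\le v+\epsilon$. His cost is thus at least $y_i^k-\epsilon$. **Q.E.D.**

**PROPOSITION 4.8.** *Under Assumptions R and SSP, the following hold for any number of players.*

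1. *For every $\epsilon>0$, there is a uniformly terminating subgame-perfect $\epsilon$-equilibrium with finite memory.*
2. *If $p_{ii}(u)>0$ for all $i$ and $u$, there is a uniformly terminating subgame-perfect equilibrium.*
3. *If the control sets are finite and at each state at most one player has a choice, there is such an equilibrium in pure policies.*

*Proof.* Normalize the costs by Lemma 2.1 and apply Lemma 4.7. For part 1, take the parameter of Section 4.2 to be $\min\{1,\epsilon/(2\delta)\}$. For parts 2 and 3, take it to be zero. **Q.E.D.**

In particular, part 1 applies to every finite game with positive costs in which the terminal state is reachable from every state. No correlation device is needed.

## 5. An Example with Three Pursuers

We now show that stationary policies cannot replace those of Proposition 4.8. Three players take part in a sequence of duels. In *duel $k$*, player $k$ is a hostage and has no decision to make, while the other two alternate as attacker and defender. There are six nonterminal states $(\ell,m)$, where $\ell$ is the attacker and $m$ the defender. To *enter* a duel means to move to one of its two states with equal probability.

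At $(\ell,m)$, the attacker either *attacks* or *passes*, and the defender either *guards* or *rests*. The attacker pays $1$. The defender pays $1$ if he rests and $21$ if he guards. The hostage pays $H=10^6$. With $\rho=10^{-3}$, the transitions are as follows.

1. After a pass, the state becomes $(m,\ell)$.
2. An attack on a resting defender *succeeds*. The system enters duel $m$ with probability $2\rho$, and otherwise terminates.
3. An attack on a guarding defender *fails*. The system enters duel $\ell$ with probability $3\rho$, enters duel $m$ with probability $\rho$, and otherwise terminates.

Each state resembles the Big Match [3]. All costs are positive, so Assumption SSP holds with three pursuers. If everyone attacks, the game ends with probability at least $0.996$ at each stage. Always passing and guarding is a stationary equilibrium with infinite cost.

The obstruction to a terminating one is a feedback loop. A duel is long when both duelists fear becoming the hostage, and a long duel gives its own hostage still more to fear.

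**PROPOSITION 5.1.** *This game has no terminating stationary $1$-equilibrium.*

*Proof.* Suppose that one exists. All its costs are finite. Let $W_m$ be player $m$'s expected cost on entering duel $m$, and put $w_m=\rho W_m\ge\rho H=1000$. Let $Z_m$ be his largest cost at the other four states. From those states he can rest and then attack at the first opportunity. Hence

$$Z_m\le1+2+3w_m+2\rho Z_m,$$

so $Z_m\le4w_m$ and $3\rho Z_m\le0.1w_m$. When $m$ is a duelist, his continuation cost after an attack therefore lies in the following intervals.

| Outcome | Continuation cost of $m$ |
|---|---|
| his attack succeeds | $[0,\ 0.1w_m]$ |
| his opponent's attack fails | $[w_m,\ 1.1w_m]$ |
| his opponent's attack succeeds | $[2w_m,\ 2.1w_m]$ |
| his attack fails | $[3w_m,\ 3.1w_m]$ |

Choose $k$ with $w_k$ smallest, and consider duel $k$ between $\ell$ and $m$. Let $\alpha_\ell,\alpha_m$ be their attack probabilities in this duel, and $\beta_\ell,\beta_m$ their guard probabilities. We claim that both attack probabilities are at most $100/w_k$. Suppose, by symmetry, that $\alpha_\ell>100/w_k$.

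At $(\ell,m)$, guarding instead of resting saves player $m$ at least $0.9\alpha_\ell w_m-20\ge70$. No one-stage deviation gains more than $1$, so $\beta_m\ge0.9$. An attack thus leaves $\ell$ with a continuation cost of at least $2.7w_\ell$.

Let $D$ be the cost of $\ell$ at $(m,\ell)$. By passing once at $(\ell,m)$, he gains at least $\alpha_\ell(2.7w_\ell-D)$. Hence

$$D\ge2.7w_\ell-1/\alpha_\ell\ge2.6w_\ell .$$

If $\alpha_m>0$, player $\ell$ can pass and rest until $m$ attacks. This gives $D\le1+2/\alpha_m+2.1w_\ell$. In all cases, then,

$$\alpha_m\le5/w_\ell. \tag{5.1}$$

At $(m,\ell)$, resting instead of guarding now saves $\ell$ at least $20-1.1\alpha_mw_\ell\ge14$. Therefore $\beta_\ell\le0.1$. By attacking at once, $m$ would pay at most $1+0.4w_m$, so his cost at $(m,\ell)$ is at most $2+0.4w_m$.

On the other hand, starting from $(m,\ell)$, the duel ends with an attack by $m$ with probability

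$$\frac{\alpha_m}{\alpha_m+\alpha_\ell-\alpha_m\alpha_\ell}\le\frac{\alpha_m}{\alpha_\ell}\le\frac1{20},$$

by (5.1). Otherwise it ends with an attack by $\ell$, which costs $m$ at least $w_m$. So his cost is at least $0.95w_m$. Since $w_m\ge1000$, this contradicts the preceding bound and proves the claim.

Duel $k$ consequently lasts at least $w_k/100$ stages in expectation. Thus

$$W_k\ge Hw_k/100=10\,W_k,$$

which is impossible for a finite positive $W_k$. **Q.E.D.**

Finally, modify the example by halving all costs and letting the system stay where it is with probability $1/2$ at each stage. Every stationary profile keeps its cost. Best replies to a terminating stationary profile can be taken stationary [2], so Proposition 5.1 remains true. Yet the modified game has an exact, uniformly terminating, subgame-perfect equilibrium by part 2 of Proposition 4.8.

## Appendix A. Proofs of Lemmas

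Consider a one-player problem satisfying Assumption R. Suppose that some pure stationary policy terminates, and that every prolonging pure stationary policy has cost $+\infty$ from some state. The theorem of Bertsekas and Tsitsiklis [2] states that the operator

$$[T(x)]_i=\min_u\Big[c_i(u)+\sum_jp_{ij}(u)x_j\Big]$$

has a unique fixed point $x^*\in R^n$, and that $T^t(x)\to x^*$ for every $x\in R^n$. Moreover, $x^*$ is the optimal cost, and a stationary policy attains it.

**LEMMA A.1 (Potential).** *In such a problem, there are $h\in R^n$ and $\delta>0$ with*

$$c_i(u)+\sum_jp_{ij}(u)h_j-h_i\ge\delta\qquad\text{for all } i,u .$$

*Consequently, any policy with infinite expected duration from a state has cost $+\infty$ from that state.*

*Proof.* Let $\mathbf 1$ be the vector of ones, and put $z=x^*-2\cdot\mathbf 1$. Choose $m\ge1$ with $T^m(z)\ge z+\mathbf 1$, and let $h=\frac1m\sum_{t=0}^{m-1}T^t(z)$. Each coordinate of $T$ is concave, so

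$$T(h)\ge\frac1m\sum_{t=1}^{m}T^t(z)\ge h+\frac1m\mathbf 1 .$$

Take $\delta=1/m$. Summing the inequality along a play gives the last assertion. **Q.E.D.**

**LEMMA A.2 (Signs).** *Let Assumption C hold, and let $D$ be a class of $(\mu,\nu)$. Suppose that, at every state of $D$, the supports of $\mu'$ and $\nu'$ are contained in those of $\mu$ and $\nu$. Then $D$ is closed under $(\mu',\nu')$. Each player's mean cost in any class $D'\subset D$ of $(\mu',\nu')$ has the same sign as his mean cost in $D$.*

*Proof.* Closedness is immediate. For $t\in[0,1]$, let $(\mu_t,\nu_t)$ equal $(1-t)(\mu,\nu)+t(\mu',\nu')$ on $D'$ and equal $(\mu,\nu)$ elsewhere. For $t<1$ the supports are unchanged, so $D$ is a class. For $t=1$, every state of $D$ can reach $D'$, so $D'$ is the only class inside $D$.

Thus the chain on $D$ has a unique invariant distribution for every $t$, and this distribution is continuous in $t$. The mean costs are continuous in $t$ and, by Assumption C, never zero. Their signs are therefore constant. **Q.E.D.**
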